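# Asymptotics of Measured Quantum Umlaut Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Measured quantum umlaut information $U^M$ can be learned from measurement statistics, but it differs from quantum umlaut information $U$ by an intrinsic gap. We determine how this gap behaves when $n$ copies are measured jointly. For a full-rank bipartite state, the gap either vanishes for every $n$ or equals $\frac12\log n+c_\rho+o(1)$. The constant $c_\rho$ is explicit: it combines a geometric mean of quantum Fisher informations with the entropy of a logistic distribution. The same proof gives the constant term in the Hiai–Petz theorem for every pair of full-rank states. For a classical–quantum channel with full-rank outputs, the gap is $\frac{\kappa}{2}\log n+O(1)$. Here $\kappa$ is the least probability that an optimal input distribution assigns to outputs that do not commute with the optimal reference state. Every $\kappa\in[0,1]$ occurs for qubit outputs, and $U^M=U$ holds exactly when $\kappa=0$.

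## I. Introduction

A measurement converts two quantum states into two probability distributions, and some distinguishability is usually lost in the conversion. Joint measurements on many copies make the loss per copy vanish [1]. Since such measurements are costly, it matters how much is lost at a given block size.

This question arises for quantum umlaut information, introduced by Girardi et al. [2]:
$$U(A;B)_\rho=\min_{\sigma_B}D(\rho_A\otimes\sigma_B\|\rho_{AB}).$$
It is the optimal error exponent in a test for correlations. Its version for classical–quantum (CQ) channels is the zero-rate reliability with activated non-signalling assistance. Kim, Ji, and Jeong [3] replaced the Umegaki relative entropy $D$ by the measured relative entropy $D_M$ and obtained
$$U^M(A;B)_\rho=\min_{\sigma_B}D_M(\rho_A\otimes\sigma_B\|\rho_{AB}).$$
They estimate this quantity through a game between a generator, which prepares $\sigma_B$, and a discriminator, which measures. Even a perfectly trained estimator misses $U$ by the intrinsic gap $\Delta_\rho=U-U^M$. They bound this gap and characterize the full-rank states for which it vanishes.

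We ask for the value of the same game on blocks of $n$ copies. Every player gains new strategies. The discriminator can measure collectively, the generator can correlate its $n$ systems, and for channels the inputs can be correlated across uses.

Spectral pinching [1, 3] bounds the block gap by $(\dim\mathcal H_{AB}-1)\log(n+1)$. Grouping nearby eigenvalues, as done by Tomamichel and Hayashi [4], improves this to $\log n+O(1)$. For the related problem of binary testing at fixed error, Grootveld and Wilde [5] recently completed the expansion up to a bounded remainder, matching a converse of Cheng and Liu. That expansion concerns a single test and does not determine $D_M$.

Our first result gives the block gap of a full-rank bipartite state up to a remainder that tends to zero. We know of no earlier evaluation of this constant term, even for a general pair of states without the optimization over $\sigma_B$. Our second result shows that for CQ channels the coefficient of $\log n$ is the value of a linear program. It can be any real number between $0$ and $\frac12$.

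Both proofs view the product reference as a clock driven by the Hamiltonian $-\log\rho_{AB}$. The information that such a clock carries about time is the Holevo asymmetry of Marvian and Spekkens [6]. Our estimates of it follow the Gaussian-approximation idea of Clarke and Barron [7], which has quantum counterparts in [8, 9]. The Fisher informations that appear are monotone metrics in the sense of Petz [10]. A family of this kind also governs the conversion rates found by Yamaguchi and Tajima [11].

Section II collects the tools, Section III states the two theorems, and Section IV gives examples. Section V discusses consequences and limitations. The longer proofs are in the appendices.

## II. Theoretical foundations

### A. Umlaut information of blocks

We use natural logarithms and finite-dimensional systems. We write $S$ for von Neumann entropy, $H$ for Shannon entropy, $h$ for differential entropy, and $F(\xi,\zeta)=\|\sqrt\xi\sqrt\zeta\|_1$. Positive constants $C,c$ do not depend on $n$ and may change between lines.

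For a state $\xi$ and an operator $\omega\succ0$, not necessarily normalized, we have [12]
$$D_M(\xi\|\omega)=\sup_{W\succ0}\{\operatorname{Tr}\xi\log W-\log\operatorname{Tr}\omega W\}.\tag{1}$$
This value is attained by a projective measurement. For full-rank states, $D_M=D$ if and only if the states commute [12]. We denote the loss by
$$G(\xi\|\omega):=D(\xi\|\omega)-D_M(\xi\|\omega)\ge0 .$$

For $\rho=\rho_{AB}\succ0$, the umlaut marginal and the optimal product reference are [2]
$$\sigma^\star\propto\exp\operatorname{Tr}_A[(\rho_A\otimes I)\log\rho],\qquad \tau=\rho_A\otimes\sigma^\star .\tag{2}$$
For a state $\sigma$ on $B^n$, put $d(\sigma)=D(\sigma\|\sigma^\star_n)$, where $\sigma_n^\star=(\sigma^\star)^{\otimes n}$. Equation (2) gives $D(\rho_A^{\otimes n}\otimes\sigma\|\rho^{\otimes n})=nU(A;B)_\rho+d(\sigma)$. Hence
$$\Delta_{\rho^{\otimes n}}=\max_\sigma\big\{G(\rho_A^{\otimes n}\otimes\sigma\|\rho^{\otimes n})-d(\sigma)\big\}.\tag{3}$$

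For a CQ channel $\mathcal N:x\mapsto\rho_x\succ0$ on a finite alphabet $\mathcal X$, the two quantities are [2; 3, App. C]
$$U(\mathcal N)=\max_p\min_\sigma\sum_xp_xD(\sigma\|\rho_x),\qquad U^M(\mathcal N)=\max_p\min_\sigma\sum_xp_xD_M(\sigma\|\rho_x).\tag{4}$$
The first is additive. Set $f(p)=-\log\operatorname{Tr}\exp(\sum_xp_x\log\rho_x)$ and $\sigma_p=\exp(f(p)+\sum_xp_x\log\rho_x)$. Then
$$\sum_xp_xD(\sigma\|\rho_x)=f(p)+D(\sigma\|\sigma_p).\tag{5}$$
Call $p$ *optimal* if $f(p)=U(\mathcal N)$. The first-order conditions at an optimal $p$ say that $D(\sigma_p\|\rho_x)\le U(\mathcal N)$ for all $x$, with equality when $p_x>0$. Averaging over a second optimal distribution $q$ and using (5) gives $\sigma_p=\sigma_q$. In the channel setting, $\sigma^\star$ denotes this common state.

### B. Loss under measurement

**Lemma II.1 (Elementary properties).**

1. For a mixture, $\sum_ip_iD_M(\xi_i\|\omega)-D_M(\sum_ip_i\xi_i\|\omega)\in[0,H(p)]$, and likewise for $D$. Thus $G$ is affine in $\xi$ up to an error $H(p)$.
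2. If $[\omega,\omega']=0$ and $\omega\le\omega'\le e^\varepsilon\omega$, then $|G(\xi\|\omega)-G(\xi\|\omega')|\le\varepsilon$. The difference is zero if $\omega'\omega^{-1}$ also commutes with $\xi$.
3. $G(\xi\|\omega)\le D(\xi\|\zeta)$ for every state $\zeta$ commuting with $\omega$.
4. $G(\xi\|\omega)\le\frac12\log(1+\operatorname{Var}_\xi\log\omega)+3$.

*Proof.* Statement 1 is standard for $D$. For $D_M$, convexity follows from (1). The other bound follows by inserting $W=\sum_ip_iW_i\ge p_iW_i$, where $W_i$ is nearly optimal for $\xi_i$ and $\operatorname{Tr}\omega W_i=1$.

In statement 2, passing to $\omega'$ lowers each divergence by an amount in $[0,\varepsilon]$. If $N=\omega'\omega^{-1}$ commutes with $\xi$, operator concavity lets us restrict (1) to $W$ commuting with $N$. Both divergences then drop by $\operatorname{Tr}\xi\log N$.

Let $\mathcal P$ be the pinching onto the eigenspaces of $\omega$. Then $D_M(\xi\|\omega)\ge D(\mathcal P\xi\|\omega)$, so $G\le D(\xi\|\mathcal P\xi)\le D(\xi\|\zeta)$. This proves statement 3.

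Finally, $D(\xi\|\mathcal P\xi)$ is at most the entropy of the pinching outcome. With $K=-\log\omega$ measured in $\xi$, statement 2 gives $G\le1+H(\lfloor K\rfloor)$. Adding independent uniform noise on $[0,1)$ to $\lfloor K\rfloor$ turns this entropy into the differential entropy of a variable with variance at most $2(1+\operatorname{Var}K)$. The Gaussian entropy bound proves statement 4. ∎

**Lemma II.2 (Concentration).** Let $\tau$ be a state, $\xi$ a state of $n$ copies of the system, and $d=D(\xi\|\tau^{\otimes n})$.

1. If $\bar a=\frac1n\sum_ia_i$, where $a_i$ is Hermitian, acts on site $i$, and has norm at most one, then $\operatorname{Tr}\xi(\bar a-\operatorname{Tr}\tau^{\otimes n}\bar a)^2\le C(1+d)/n$.
2. There is a measurement, independent of $\tau$ and $\xi$, whose matrix-valued outcome satisfies $\mathbb E_\xi\|\hat\tau-\tau\|_2^2\le C(1+d)/n$.

The constant depends only on the single-copy dimension.

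*Proof.* For statement 2, use an informationally complete measurement on each copy, followed by linear inversion. In both cases, Hoeffding's inequality shows that the squared error $X$ satisfies $\mathbb E e^{cnX}\le2$ under $\tau^{\otimes n}$. Data processing and the Donsker–Varadhan inequality give $cn\,\mathbb E_\xi X\le d+\log2$. ∎

Consequently, if each $\omega_i$ belongs to a fixed finite set of full-rank states,
$$G(\xi\|\omega_1\otimes\dots\otimes\omega_n)\le\tfrac12\log n+\tfrac12\log(1+d)+C.\tag{6}$$

### C. Modular flow

Given the second argument $\omega$, define
$$\xi_t=\omega^{it}\xi\omega^{-it},\qquad \mathcal E_T\xi=\frac1T\int_0^T\xi_t\,dt,\qquad\chi_T(\xi)=S(\mathcal E_T\xi)-S(\xi).$$
Thus $\chi_T$ is the mutual information between a uniform $t\in[0,T]$ and a system in the state $\xi_t$. We also use the logistic density and its Fourier transform,
$$\beta(t)=\frac{\pi}{2\cosh^2\pi t},\qquad \hat\beta(x)=\int\beta(t)e^{ixt}dt=\frac{x/2}{\sinh(x/2)} .$$

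**Lemma II.3 (Recovery bound [13, Thm. 2.1]).** For every state $\xi$ and every $\omega\succ0$, there is a state $\zeta$ such that
$$G(\xi\|\omega)\ge-\int\beta(t)\log F(\xi_t,\zeta)^2\,dt .$$

This is the cited theorem for an optimal measurement channel, with $\zeta$ the Petz-recovered state. The rotation on the output side acts trivially because the two outputs commute.

**Lemma II.4 (Short-time averaging).** There is a universal constant $C_0$ such that, for every $T>0$,
$$G(\xi\|\omega)\ge\chi_T(\xi)+G(\mathcal E_T\xi\|\omega)-C_0T.$$

*Proof sketch.* Averaging lowers $D$ by exactly $\chi_T$. To see that it barely lowers $D_M$, write $W=R^2$ in (1). One operator dominates every $R_t$ with $0\le t\le T$, and its weighted norm exceeds that of $R$ by a factor of at most $1+O(T)$. Appendix A constructs it. ∎

## III. Asymptotics of the intrinsic gap

### A. Bipartite states

Write $\tau=\sum_jr_j|j\rangle\langle j|$ for the reference in (2), and set $K=-\log\rho$. For $0\le\lambda\le1$, define
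$$J_\lambda=\sum_{j,k}\frac{(r_j-r_k)^2\,|\langle j|K|k\rangle|^2}{\lambda r_j+(1-\lambda)r_k}.$$
These are quantum Fisher informations of the orbit $\tau_t=\rho^{it}\tau\rho^{-it}$. If $[\rho,\tau]\ne0$, they are positive, and the group of periods $\Theta=\{t:\tau_t=\tau\}$ is either $\{0\}$ or a lattice. Set
$$\beta_\Theta(t)=\sum_{s\in\Theta}\beta(t+s),\qquad h_\Theta=-\int_{\mathbb R}\beta\log\beta_\Theta .$$
Thus $h_\Theta$ is the entropy of the logistic distribution modulo $\Theta$. In particular, $h_{\{0\}}=2-\log2\pi$.

**Theorem III.1 (Block gap for states).** Let $\rho_{AB}\succ0$. If $[\rho,\tau]=0$, then $\Delta_{\rho^{\otimes n}}=0$ for every $n$. Otherwise,
$$U^M(A^n;B^n)_{\rho^{\otimes n}}=nU(A;B)_\rho-\tfrac12\log n-c_\rho+o(1),$$
where
$$c_\rho=\frac12\int_0^1\log\frac{J_\lambda}{2\pi e}\,d\lambda+h_\Theta .\tag{7}$$

*Proof sketch.* The commuting case follows from (3) and Lemma II.1(3), or from the equality condition of [3]. Otherwise, Lemmas II.3 and II.4 give $G\ge\frac12\log n+c_\rho-o(1)$ for every sequence of generators with bounded $d(\sigma)$. An explicit operator $W$ attains this bound at $\sigma_n^\star$.

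It remains to show that correlated generators gain nothing. The objective in (3) is concave, so a first-order gain in one direction would force a first-order loss in the opposite direction. The lower bound on $G$ excludes such a loss. Appendix B carries out these steps. ∎

The proof uses only that $\rho_A$ is a full-rank state and that $\sigma^\star$ is given by (2). It does not use that $\rho_A$ is the marginal of $\rho$. Taking $B$ trivial therefore gives a statement about arbitrary pairs.

**Corollary III.2 (Constant term in the Hiai–Petz theorem).** For any noncommuting full-rank states $\tau$ and $\rho$, with $J_\lambda$ and $\Theta$ defined as above,
$$D_M(\tau^{\otimes n}\|\rho^{\otimes n})=nD(\tau\|\rho)-\frac12\int_0^1\log\frac{nJ_\lambda}{2\pi e}\,d\lambda-h_\Theta+o(1).$$

### B. Classical–quantum channels

Some outputs of a channel may commute with $\sigma^\star$ while others do not. The relevant parameter is the weight that an optimal input must place on the second kind.

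**Definition III.3 (Noncommuting weight).** For a CQ channel with full-rank outputs, set
$$\kappa=\min_{p\ \mathrm{optimal}}\ \sum_{x:\,[\rho_x,\sigma^\star]\ne0}p_x .$$

**Theorem III.4 (Block gap for CQ channels).** Every CQ channel with full-rank outputs satisfies
$$U^M(\mathcal N^{\otimes n})=nU(\mathcal N)-\frac\kappa2\log n+O(1).\tag{8}$$
Moreover, the following statements hold.

1. $U^M(\mathcal N)=U(\mathcal N)$ if and only if $\kappa=0$. In that case the gap vanishes for every $n$.
2. The value (8) is attained by drawing one label from a minimizer in Definition III.3 and repeating it $n$ times.
3. If $\kappa>0$, the best value over i.i.d. input distributions is $nU(\mathcal N)-\frac12\log n+O(1)$.

*Proof sketch.* With a repeated label, the loss of $\frac12\log n$ occurs only with probability $\kappa$. For the converse, the generator shifts $\sigma^\star$ by $\frac{\log n}{2n}Z$, where $Z$ solves the linear program dual to Definition III.3. This shift makes every input word lose at least $\frac\kappa2\log n-O(1)$. Appendix C gives the details. ∎

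## IV. Examples

In this section, $X$ and $Z$ are Pauli matrices.

### A. Two-qubit states

Let $\rho\propto\exp(aZ\otimes I+gX\otimes X)$ with $a,g>0$. Put $R=\sqrt{a^2+g^2}$ and $m=(a/R)\tanh R$. Then $\sigma^\star=I/2$ and $\tau=(I+mZ\otimes I)/4$. Direct evaluation gives
$$J_\lambda=\frac{4g^2m^2}{1-(2\lambda-1)^2m^2},\qquad\Theta=\frac\pi R\,\mathbb Z,$$
and therefore
$$c_\rho=\frac12\log\frac{2g^2m^2}{\pi e}-\frac12\int_0^1\log(1-m^2s^2)\,ds+h_\Theta .$$

### B. Qubit channels with any coefficient

Classical channels have $\kappa=0$. For a prescribed $\kappa\in(0,1]$, consider three outputs
$$\rho_0=I/2,\qquad\rho_\pm\propto\exp\big(\tfrac a\kappa Z\pm gX\big).$$
The distribution $p=(1-\kappa,\kappa/2,\kappa/2)$ has $\sigma_p\propto e^{aZ}$ for every $g$.

At $g=0$, letting $a\to\infty$ gives $D(\sigma_p\|\rho_\pm)\to0$ and $D(\sigma_p\|\rho_0)\to\log2$. Fix $a>0$ for which the first value is smaller. Since $D(\sigma_p\|\rho_\pm)\to\infty$ as $g\to\infty$, some $g>0$ makes all three divergences equal. For this $g$, every distribution $q$ satisfies $f(q)\le\sum_xq_xD(\sigma_p\|\rho_x)=f(p)$, so $p$ is optimal.

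It is the only optimal distribution, because $\sigma_q=\sigma_p$ forces $q_+=q_-=\kappa/2$. Only $\rho_0$ commutes with $\sigma_p$, so the noncommuting weight is the prescribed $\kappa$.

## V. Concluding remarks

We have evaluated the block value of the measured umlaut game up to $o(1)$ for bipartite states and up to $O(1)$ for CQ channels. Whenever the single-copy gap is positive, the bias per copy of an ideal block estimator has exact order $(\log n)/n$.

For states, the existence of the constant term allows this bias to be reduced without knowing $c_\rho$. Write $U_n^M$ for the value on $n$ copies. If $\Delta_\rho>0$, then
$$\frac{U^M_{2n}-U^M_n+\frac12\log2}{n}=U(A;B)_\rho+o(1/n).$$

For channels with $0<\kappa<1$, correlating the inputs gains $\frac{1-\kappa}2\log n+O(1)$ over i.i.d. inputs, although it gains nothing for $U$. A block estimator should therefore include repeated labels in its input family.

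Our theorems concern the unrestricted game with full-rank targets. They do not bound circuit or sampling errors, and we give no rate for the remainder in Theorem III.1. Whether the bounded term in (8) converges for every channel remains open.

## Appendix A: Proof of Lemma II.4

Put $K=-\log\omega$ and $\|X\|_\omega=\|X\omega^{1/2}\|_2$. This norm is invariant under the flow. Let $\Pi_k$ be the spectral projection of $K$ on $[k,k+1)$, and set $w_k=e^{-k}$. Then $\omega\le\sum_kw_k\Pi_k\le e\,\omega$. We write $X_{kl}=\Pi_kX\Pi_l$.

Fix $R\succ0$ and let $Z=-i[K,R]$. In an eigenbasis of $K$ one sees that $\|Z_{kl}\|_2\le(|k-l|+1)\|R_{kl}\|_2$. Define the positive block-diagonal operator
$$Y=\sum_{k,l}(w_l/w_k)^{1/4}\,(Z_{kl}Z_{lk})^{1/2}.$$
For $a>0$, the singular value decomposition of $Z_{kl}$ gives
$$Z_{kl}+Z_{lk}\le a(Z_{kl}Z_{lk})^{1/2}+a^{-1}(Z_{lk}Z_{kl})^{1/2}.$$
Taking $a=(w_l/w_k)^{1/4}$ and summing shows that $Z\le Y$. By the triangle and Cauchy–Schwarz inequalities,
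$$w_k\|Y_{kk}\|_2^2\le\Big(\sum_l(w_kw_l)^{1/4}\|Z_{kl}\|_2\Big)^2\le C_1\sum_l\frac{w_k+w_l}2\|R_{kl}\|_2^2,$$
where $C_1=\sum_{j\in\mathbb Z}(|j|+1)^2/\cosh(j/2)<\infty$. Summing over $k$ gives $\|Y\|_\omega^2\le eC_1\|R\|_\omega^2$.

Since $\frac d{dt}R_t=Z_t\le Y_t$, the operator $R'=R+\int_0^TY_s\,ds$ satisfies
$$R'\ge R_t\quad(0\le t\le T),\qquad\|R'\|_\omega\le(1+T\sqrt{eC_1})\|R\|_\omega .$$
Operator monotonicity gives $\operatorname{Tr}\xi_t\log R'\ge\operatorname{Tr}\xi\log R$ for these $t$. Insert $W=R'^2$ in (1) and optimize over $R$ to obtain
$$D_M(\mathcal E_T\xi\|\omega)\ge D_M(\xi\|\omega)-2T\sqrt{eC_1}.$$
The identity $D(\mathcal E_T\xi\|\omega)=D(\xi\|\omega)-\chi_T(\xi)$ completes the proof. ∎

## Appendix B: Proof of Theorem III.1

Assume $[\rho,\tau]\neq0$. Put $K_n=-\log\rho^{\otimes n}$, $\mu=\operatorname{Tr}\tau K$, and
$$\Phi_n(\sigma)=G(\rho_A^{\otimes n}\otimes\sigma\|\rho^{\otimes n})-\tfrac12\log n-c_\rho .$$
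Call a sequence of states $\sigma_n$ on $B^n$ *bounded* if $\sup_nd(\sigma_n)<\infty$. We first prove
$$\liminf_n\Phi_n(\sigma_n)\ge0\quad\text{for every bounded sequence},\tag{B1}$$
$$\limsup_n\Phi_n(\sigma_n^\star)\le0.\tag{B2}$$
Part 4 then deduces that $\max_\sigma[\Phi_n(\sigma)-d(\sigma)]\to0$, which is the theorem by (3).

The orbit of $\tau$ has nonzero constant speed. Hence, on every compact interval,
$$\|\tau_t-\tau_s\|_2\ge c\operatorname{dist}(t-s,\Theta).\tag{B3}$$

### 1. Gaussian limits

**Lemma B.1.**

(a) Let $\sigma_n$ be bounded and $\xi=\rho_A^{\otimes n}\otimes\sigma_n$. Suppose the law of $s$ converges in total variation to the normal law $N(0,\Lambda)$, and prepare $A^nB^n$ in the state $\xi_{s/\sqrt n}$. Then
$$\liminf_n I(s:A^nB^n)\ge\frac12\int_0^1\log(1+\Lambda J_\lambda)\,d\lambda .$$

(b) Let $E$ purify $\tau^{\otimes n}$. Let $Y$ be the outcome of measuring $K_n$, minus independent uniform noise on a fixed interval $[0,\ell)$. Then $h(Y|E):=h(Y)-I(Y:E)$ satisfies
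$$\limsup_n\big[h(Y|E)-\tfrac12\log n\big]\le\frac12\int_0^1\log\frac{2\pi J_\lambda}e\,d\lambda .$$

*Proof.* We identify the limiting modes, then pass to the limit by semicontinuity.

*Modes.* Let $K^{(\theta)}$ consist of the matrix elements of $K$ with $\log(r_j/r_k)=\theta$. For each $\theta>0$ with $K^{(\theta)}\ne0$, define
$$v_\theta^2=2\operatorname{Tr}\tau[K^{(\theta)},K^{(-\theta)}],\qquad Q_\theta=\frac{K^{(\theta)}+K^{(-\theta)}}{v_\theta},\qquad P_\theta=\frac{K^{(\theta)}-K^{(-\theta)}}{iv_\theta}.$$
Under $\tau$, these operators have the first and second moments of independent thermal modes. Their means vanish, $\operatorname{Tr}\tau Q_\theta P_\theta=i/2$, and both variances equal $\nu_\theta=\frac12\coth\frac\theta2$. Moreover,
$$K=K^{(0)}+\sum_\theta v_\theta Q_\theta,\qquad J_{1/2+u}=\sum_\theta\frac{\nu_\theta v_\theta^2}{\nu_\theta^2-u^2}.$$

A symplectic eigenvalue $\nu$ contributes to the entropy of a Gaussian state the amount [14]
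$$(\nu+\tfrac12)\log(\nu+\tfrac12)-(\nu-\tfrac12)\log(\nu-\tfrac12)=1+\int_0^{1/2}\log(\nu^2-u^2)\,du.$$
Let $N=\operatorname{diag}(\nu_\theta)$. Suppose the position or momentum covariance of the thermal state is changed from $N$ to $N+\gamma ww^{\mathsf T}$. The squared symplectic eigenvalues become the eigenvalues of $N^2+\gamma Nww^{\mathsf T}$. By the matrix determinant lemma, the entropy changes by
$$\int_0^{1/2}\log\Big(1+\gamma\sum_\theta\frac{\nu_\theta w_\theta^2}{\nu_\theta^2-u^2}\Big)du.\tag{B4}$$

*Semicontinuity.* For normal states on a von Neumann algebra, Kosaki's formula [15] reads
$$D(\varphi\|\psi)=\sup_{k\in\mathbb N,\,x}\Big\{\log k-\int_{1/k}^\infty\Big[\varphi\big((1-x_t)^\dagger(1-x_t)\big)+\frac{\psi(x_tx_t^\dagger)}t\Big]\frac{dt}t\Big\}.$$
Here $x$ has finitely many steps and equals $1$ for large $t$. Its values may be restricted to any weakly dense unital $*$-subalgebra.

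In a Gaussian limit model with a classical variable $y$, take the subalgebra spanned by $e^{iuy}$ times Weyl operators. At finite $n$, replace these by $e^{iuy}e^{i\sqrt n\bar a}$, where $\bar a$ is the site average of the corresponding single-site observable. Each expression in braces involves finitely many expectations of products of two such operators. If these converge under the joint state, they also converge under the product of its marginals. The limit inferior of the mutual information is then at least its Gaussian value.

*Part (a).* Write $\mathbb E_A(X)=\operatorname{Tr}_A[(\rho_A\otimes I)X]$. By (2), $\mathbb E_AK$ commutes with $\sigma^\star$. Therefore $\mathbb E_A(\tau^{it}K\tau^{-it})$ is constant in $t$, which gives
$$\mathbb E_AQ_\theta=\mathbb E_AP_\theta=0.$$
Let $a,b$ be real combinations of these quadratures, and fix $s$. The expectation of $e^{i\sqrt n\bar a}e^{i\sqrt n\bar b}$ in $\xi_{s/\sqrt n}$ is $\operatorname{Tr}\sigma_n(\mathbb E_AM)^{\otimes n}$, where
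$$M=e^{isK/\sqrt n}e^{ia/\sqrt n}e^{ib/\sqrt n}e^{-isK/\sqrt n}=I+\frac{i(a+b)}{\sqrt n}+\frac{M_2}n+O(n^{-3/2})$$
and $M_2=-\frac12(a^2+b^2)-ab-s[K,a+b]$.

The term of order $n^{-1/2}$ vanishes under $\mathbb E_A$. With $g=\mathbb E_AM_2$, it follows that $(\mathbb E_AM)^{\otimes n}=e^{\bar g}+o(1)$ in operator norm. Lemma II.2(1), applied to the Hermitian and anti-Hermitian parts of $g$, gives $\|(\bar g-\operatorname{Tr}\sigma^\star g)\sqrt{\sigma_n}\|_2\to0$. The expectation thus converges to $\exp\operatorname{Tr}\tau M_2$.

This is the expectation in the thermal state with each $P_\theta$ displaced by $-sv_\theta$. Dominated convergence handles the average over $s$. Equation (B4) with $\gamma=\Lambda$ and $w=v$ now proves (a).

*Part (b).* Use the purification $\sum_j\sqrt{r_j}|jj\rangle$ on each site. Let $Y'=(Y-n\mu)/\sqrt n+Z$, where $Z\sim N(0,z)$ is independent, and put $V=\operatorname{Var}_\tau K$. Independent noise increases conditional entropy, so
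$$h(Y|E)-\tfrac12\log n\le h(Y'|E)\le\tfrac12\log\big(2\pi e(V+z)\big)-I(Y':E)+o(1).$$
On $E$, use the observables $Q_\theta^{\mathsf T}$, $-P_\theta^{\mathsf T}$, and $(K^{(0)})^{\mathsf T}-\mu$. The purified state is a tensor power. The same Taylor expansion therefore gives a Gaussian limit with the single-site second moments, which is the usual quantum central limit theorem [16].

Put $V_1=\sum_\theta\nu_\theta v_\theta^2$. In the limit, $E$ consists of the thermal modes and a classical variable $X$ of variance $V-V_1$. This variable is independent of the pair formed by the modes and $Y'-X$. The variable $Y'-X$ has variance $V_1+z$. Its covariance with $Q_\theta^{\mathsf T}$ is
$$w_\theta=v_\theta\operatorname{Tr}\sqrt\tau Q_\theta\sqrt\tau Q_\theta=v_\theta\sqrt{\nu_\theta^2-1/4},$$
and its covariance with $P_\theta^{\mathsf T}$ is zero. Conditioning on it changes the position covariance to $N-ww^{\mathsf T}/(V_1+z)$. By (B4), the Gaussian mutual information is
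$$\frac12\log\frac{V+z}{V_1+z}-\frac12\int_0^1\log\frac{z+\lambda(1-\lambda)J_\lambda}{V_1+z}\,d\lambda .$$
The limit superior in (b) is therefore at most $\frac12\int_0^1\log[2\pi e(z+\lambda(1-\lambda)J_\lambda)]\,d\lambda$. Let $z\to0$ and use $\int_0^1\log[\lambda(1-\lambda)]\,d\lambda=-2$. ∎

### 2. Lower bound on the loss

Let $\sigma_n$ be bounded and $\xi=\rho_A^{\otimes n}\otimes\sigma_n$. On a given compact interval, let $\hat t$ minimize $\|\hat\tau-\tau_t\|_2$, with $\hat\tau$ from Lemma II.2. Since $D(\xi_t\|\tau_t^{\otimes n})=d(\sigma_n)$, that lemma and (B3) give
$$\mathbb E_{\xi_t}\operatorname{dist}(\hat t-t,\Theta)^2\le C/n\tag{B5}$$
uniformly on the interval. Fix $T>0$, smaller than half the period if there is one. We bound the two terms in Lemma II.4.

*The term $\chi_T$.* Let $t$ be uniform on $[0,T]$, and let $y$ be $t$ plus independent $N(0,\Lambda/n)$ noise. Then
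$$\chi_T(\xi)=I(y:A^nB^n)+I(t:A^nB^n|y).$$
By (B5) on $[0,T]$, the first term is at least
$$h(y)-h(y-\hat t)\ge\log T-\tfrac12\log\frac{2\pi e(\Lambda+C)}n .$$
For fixed $y\in(0,T)$, the conditional law of $s=\sqrt n(t-y)$ converges to $N(0,\Lambda)$ in total variation, and the density of $y$ converges to $1/T$. Undoing the flow by the known time $y$ puts us in the setting of Lemma B.1(a). By Fatou's lemma, the second term has limit inferior at least $\frac12\int_0^1\log(1+\Lambda J_\lambda)\,d\lambda$. Letting $\Lambda\to\infty$ gives
$$\liminf_n\big[\chi_T(\xi)-\tfrac12\log n\big]\ge\log T+\frac12\int_0^1\log\frac{J_\lambda}{2\pi e}\,d\lambda.\tag{B6}$$

*The remaining loss.* Let $\zeta$ be given by Lemma II.3 for $\mathcal E_T\xi$. Fix $M,\eta>0$ and use $\hat t$ on $[-M,M+T]$. Let $p(t)$ be the probability under $\zeta$ of the event
$$\hat t\in[t-\eta,t+T+\eta]+\Theta.$$
Under $(\mathcal E_T\xi)_t$, this event has probability $1-o(1)$, uniformly for $|t|\le M$. Monotonicity of fidelity gives $F((\mathcal E_T\xi)_t,\zeta)^2\le p(t)+o(1)$ on that range. Since $p$ is $\Theta$-periodic,
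$$\int_{\mathbb R}\frac{\beta}{\beta_\Theta}\,p=\int_{\mathbb R/\Theta}p\le T+2\eta=:q .$$
In Lemma II.3, discard the nonnegative contribution from $|t|>M$ and apply $-\log x\ge1-\log(q\beta_\Theta)-x/(q\beta_\Theta)$. This yields
$$\liminf_nG(\mathcal E_T\xi\|\rho^{\otimes n})\ge\int_{-M}^M\beta\,[1-\log(q\beta_\Theta)]-1 .$$
As $M\to\infty$ and $\eta\to0$, the right side tends to $h_\Theta-\log T$. Together with (B6) and Lemma II.4, this gives $\liminf_n\Phi_n(\sigma_n)\ge-C_0T$. Letting $T\to0$ proves (B1).

### 3. A matching measurement

If $\Theta$ is a lattice, choose $\varepsilon>0$ with $\Theta=(2\pi/\varepsilon)\mathbb Z$ and set $\varepsilon'=0$. Otherwise, take any $\varepsilon>0$ and set $\varepsilon'=\varepsilon$. Fix an integer $m$, put $\ell=m\varepsilon$, and define
$$\Pi(x)=\mathbf 1_{[x,x+\varepsilon)}(K_n),\qquad\mathsf A(x)=\sqrt{\tau^{\otimes n}}\,\Pi(x)\sqrt{\tau^{\otimes n}},\qquad\mathsf B(x)=\sum_{j=0}^{m-1}\mathsf A(x+j\varepsilon).$$

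*Neighboring windows.* We first show that
$$\int\|\mathsf A(x)-\mathsf A(x+\varepsilon)\|_1\,dx\to0\qquad(n\to\infty).\tag{B7}$$
For $\psi\in L^1(\mathbb R)$, put $\mathsf A_\psi(x)=\sqrt{\tau^{\otimes n}}\,\psi(K_n-x)\sqrt{\tau^{\otimes n}}$. Then $\|\mathsf A_\psi(x)\|_1\le\operatorname{Tr}\tau^{\otimes n}|\psi|(K_n-x)$, and this bound integrates to $\|\psi\|_{L^1}$. We may therefore replace $\mathbf 1_{[0,\varepsilon)}$ by a Schwartz function $\psi$ with compactly supported Fourier transform.

The transform of $\varphi=\psi-\psi(\cdot-\varepsilon)$ is smooth and vanishes on $\Theta$. On its support, (B3) and the Fuchs–van de Graaf inequality give $F(\tau,\tau_t)\le e^{-c\operatorname{dist}(t,\Theta)^2}$. Fourier inversion yields, uniformly in $x$,
$$\|\mathsf A_\varphi(x)\|_1\le C\int|\hat\varphi(t)|F(\tau,\tau_t)^n\,dt=O(1/n).$$
The region $|x-n\mu|\le n^{3/4}$ contributes $O(n^{-1/4})$ to $\int\|\mathsf A_\varphi\|_1$. Its complement contributes $o(1)$ by Chebyshev's inequality and the integrability of $\varphi$. This proves (B7).

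*The operator $W$.* Fix $u\in[0,\ell)$, and round $K_n$ down to the grid $u+\varepsilon\mathbb Z$ to obtain $K'$. By Lemma II.1(2), this changes $G$ by at most $\varepsilon'$. Indeed, in the lattice case $K_n-K'$ is a function of $e^{2\pi iK_n/\varepsilon}$, which commutes with $\tau^{\otimes n}$.

Label the grid points as $x+j\varepsilon$, with $x\in u+\ell\mathbb Z$ and $0\le j<m$. The polar decomposition gives an isometry $\mathsf V_{x,j}$ on the range of $\Pi(x+j\varepsilon)$ such that
$$\mathsf V_{x,j}\Pi(x+j\varepsilon)\sqrt{\tau^{\otimes n}}=\sqrt{\mathsf A(x+j\varepsilon)}.$$
Together they form an isometry $\mathsf V=\bigoplus_x\sum_j|j\rangle\otimes\mathsf V_{x,j}$ into $\bigoplus_x\mathbb C^m\otimes\operatorname{supp}\mathsf B(x)$. It intertwines $K'$ with $\bigoplus_x(x+L)\otimes I$, where $L=\varepsilon\operatorname{diag}(0,\dots,m-1)$.

For a Hermitian $m\times m$ matrix $\mathsf H$, take
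$$W=\mathsf V^\dagger\widetilde W\mathsf V,\qquad\widetilde W=\bigoplus_xe^{x+L+\mathsf H}\otimes\mathsf B(x).$$
Then $\log W\ge\mathsf V^\dagger(\log\widetilde W)\mathsf V$ by the operator Jensen inequality, and $\operatorname{Tr}e^{-K'}W\le\operatorname{Tr}e^{-L}e^{L+\mathsf H}$. Substitution in (1) gives
$$G(\tau^{\otimes n}\|e^{-K'})\le-\sum_x\operatorname{Tr}\mathsf B(x)\log\mathsf B(x)-nS(\tau)-\operatorname{Tr}\phi\mathsf H+\log\operatorname{Tr}e^{-L}e^{L+\mathsf H},$$
where $\phi_{jk}=\sum_x\operatorname{Tr}\sqrt{\mathsf A(x+j\varepsilon)}\sqrt{\mathsf A(x+k\varepsilon)}$.

Now average over $u$. The joint state of $Y$ and $E$ in Lemma B.1(b) has density $\mathsf B(y)^{\mathsf T}/\ell$, so the first two terms average to $h(Y|E)-\log\ell$. The average of $\phi_{jk}$ is
$$\frac1m-\frac1{2\ell}\int\Big\|\sqrt{\mathsf A(x+j\varepsilon)}-\sqrt{\mathsf A(x+k\varepsilon)}\Big\|_2^2dx.$$
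It tends to $1/m$ by (B7) and the Powers–Størmer inequality $\|\sqrt X-\sqrt{X'}\|_2^2\le\|X-X'\|_1$. Lemma B.1(b) and (7) therefore give
$$\limsup_n\Phi_n(\sigma_n^\star)\le\varepsilon'-h_\Theta-\frac1m\sum_{j,k}\mathsf H_{jk}+\log\Big(\frac{2\pi}{m\varepsilon}\operatorname{Tr}e^{-L}e^{L+\mathsf H}\Big).\tag{B8}$$

*The choice of $\mathsf H$.* Let $g(t)=\sum_jg_je^{ij\varepsilon t}$ be a real trigonometric polynomial, and set $\mathsf H_{jk}=\hat\beta((j-k)\varepsilon)g_{j-k}$. As $m\to\infty$, we have $\frac1m\sum_{j,k}\mathsf H_{jk}\to\int\beta g$.

The matrix $e^{-L/2}e^{L+\mathsf H}e^{-L/2}$ is the time-ordered exponential of $e^{-sL}\mathsf He^{sL}$ over $|s|\le\frac12$. These are Toeplitz matrices of fixed bandwidth, with norms bounded uniformly in $m$. Their symbols integrate over $s$ to $g$, because $\int_{-1/2}^{1/2}e^{-sx}ds=1/\hat\beta(x)$.

A fixed product of such matrices differs in only boundedly many rows from the Toeplitz matrix of the product symbol. Its normalized trace thus converges to the mean of that symbol, as in the moment proof of Szegő's theorem [17]. Dominated convergence in the Dyson series gives
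$$\frac{2\pi}{m\varepsilon}\operatorname{Tr}e^{-L}e^{L+\mathsf H}\to\int_0^{2\pi/\varepsilon}e^{g(t)}dt .$$
Let $g$ converge uniformly to $\log\beta_{(2\pi/\varepsilon)\mathbb Z}$. The right side of (B8) tends to $\varepsilon'+h_{(2\pi/\varepsilon)\mathbb Z}-h_\Theta$. In the lattice case this is zero. Otherwise it is at most $\varepsilon$, since $\beta_{(2\pi/\varepsilon)\mathbb Z}\ge\beta$, and $\varepsilon$ is arbitrary. This proves (B2).

### 4. Correlated generators

Put $\Psi_n=\Phi_n-d$. Up to an additive constant, this is $-D_M(\rho_A^{\otimes n}\otimes\sigma\|\rho^{\otimes n})$, so it is concave. By (6),
$$\Phi_n(\sigma)\le C+\tfrac12\log(1+d(\sigma)),\qquad\Psi_n(\sigma)\le C-\tfrac12d(\sigma).\tag{B9}$$
Equations (B1) and (B2) give $\Psi_n(\sigma_n^\star)\to0$. The maximizers of $\Psi_n$ therefore form a bounded sequence. It suffices to prove
$$\limsup_n\Psi_n(\sigma_n)\le0\tag{B10}$$
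whenever $d(\sigma_n)\le d_0$. We treat three successively larger classes, writing $h_2$ for binary entropy.

*Dominated sequences.* Suppose $\sigma_n\le\Lambda\sigma_n^\star$ with a fixed $\Lambda\ge1$. For $0<s\le1/\Lambda$, the operator $\sigma_n'=(1+s)\sigma_n^\star-s\sigma_n$ is a state. It has the form $\sqrt{\sigma_n^\star}(I+Z)\sqrt{\sigma_n^\star}$ with $\|Z\|\le s\Lambda$. Hence
$$d(\sigma_n')\le\log\operatorname{Tr}\sigma_n'^2(\sigma_n^\star)^{-1}=\log(1+\operatorname{Tr}\sigma_n^\star Z^2)\le s^2\Lambda^2 .$$
Concavity and (B1), applied to $\sigma_n'$, give
$$s\Psi_n(\sigma_n)\le(1+s)\Psi_n(\sigma_n^\star)-\Psi_n(\sigma_n')\le s^2\Lambda^2+o(1).$$
Dividing by $s$ and letting $n\to\infty$ and then $s\to0$ proves (B10).

*Block-diagonal sequences.* Suppose $\sigma_n$ commutes with the spectral projections of $\log\sigma_n^\star$ on a partition into intervals of fixed length $\ell$. The partition may depend on $n$. Let $w_b$ be the largest eigenvalue of $\sigma^\star_n$ in block $b$. Let $\Pi$ project, in each block, onto the eigenvalues of $\sigma_n$ exceeding $\Lambda w_b$.

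Then $\operatorname{Tr}\sigma_n^\star\Pi\le1/\Lambda$. Data processing gives
$$\eta_n:=\operatorname{Tr}\sigma_n\Pi\le\frac{d_0+\log2}{\log\Lambda}.$$
Also $\sigma_n(I-\Pi)\le\Lambda e^\ell\sigma_n^\star$. For large $\Lambda$, the states $\sigma_n(I-\Pi)/(1-\eta_n)$ thus form a dominated sequence. Lemma II.1(1) and (B9) give
$$\limsup_n\Psi_n(\sigma_n)\le\limsup_n\,[C\eta_n+h_2(\eta_n)].$$
Letting $\Lambda\to\infty$ proves (B10).

*General bounded sequences.* We suppress the index on $\sigma=\sigma_n$. Let $(s_i,e_i)$ and $(s_j^\star,e_j^\star)$ be the eigenpairs of $\sigma$ and $\sigma_n^\star$. Under the Nussbaum–Szkoła distribution $s_i|\langle e_i|e_j^\star\rangle|^2$ [18], the variable $X=\log(s_i/s_j^\star)$ satisfies $\mathbb EX\le d_0$ and $\mathbb Ee^{-X}\le1$. Hence $\mathbb E|X|\le d_0+2$.

A randomly shifted grid of width $\ell$ separates $\log s_i$ from $\log s_j^\star$ with probability at most $|X|/\ell$. For some shift, the corresponding spectral projections $\Pi_b$ of $\log\sigma$ and $\Pi_b^\star$ of $\log\sigma_n^\star$ therefore satisfy
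$$\sum_b\operatorname{Tr}\sigma\Pi_b(I-\Pi_b^\star)\le\delta:=(d_0+2)/\ell.$$
By the gentle measurement lemma and Cauchy–Schwarz, $\sigma$ is within $2\sqrt\delta$ in trace norm of $\sum_b\Pi_b^\star\sigma\Pi_b\Pi_b^\star$. Thus $\bar\sigma=\sum_b\Pi_b^\star\sigma\Pi_b^\star$ satisfies $\|\sigma-\bar\sigma\|_1\le4\sqrt\delta$. Data processing gives $d(\bar\sigma)\le d(\sigma)$, so the preceding case applies to $\bar\sigma$.

Fix $0<\eta<1/4$. By the Powers–Størmer inequality, we can choose $\ell$ independent of $n$ so that $R=\sqrt\sigma-\sqrt{\bar\sigma}$ has $\|R\|_2\le\eta$. We compare $\sigma$ and $\bar\sigma$ by the two-decomposition method of Alicki and Fannes [19], using the identity
$$\sigma+\big(\sqrt{\eta\bar\sigma}-R/\sqrt\eta\big)^2=\bar\sigma+\big[\eta\bar\sigma+(1+1/\eta)R^2\big].$$
Write it as $\sigma+\gamma\alpha_-=\bar\sigma+\gamma\alpha_+$, with states $\alpha_\pm$ and $\eta\le\gamma\le3\eta$.

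Since $R^2\le2(\sigma+\bar\sigma)$, we have $\alpha_\pm\le M(\sigma+\bar\sigma)/2$ with $M=C\eta^{-2}$. Thus $(\sigma+\bar\sigma)/2$ contains either state as a component of weight $1/M$. Lemma II.1(1) for $D$ gives $d(\alpha_\pm)\le M(d_0+\log2)$. Consequently, (B1) and (B9) yield
$$\liminf_n\Phi_n(\alpha_-)\ge0,\qquad\Phi_n(\alpha_+)\le C+\log(1/\eta).$$
Apply Lemma II.1(1) for $G$ to both decompositions:
$$\Phi_n(\sigma)\le\Phi_n(\bar\sigma)+\gamma[\Phi_n(\alpha_+)-\Phi_n(\alpha_-)]+2(1+\gamma)h_2\Big(\frac\gamma{1+\gamma}\Big).$$
Since $d(\bar\sigma)\le d(\sigma)$, we conclude that $\limsup_n\Psi_n(\sigma_n)\le C\eta\log(1/\eta)$. Letting $\eta\to0$ proves (B10) and the theorem. ∎

## Appendix C: Proof of Theorem III.4

Write $U=U(\mathcal N)$. Set $e_x=1$ if $[\rho_x,\sigma^\star]\ne0$ and $e_x=0$ otherwise. For a word $x^n$, put $\rho_{x^n}=\bigotimes_i\rho_{x_i}$ and $m=\sum_ie_{x_i}$.

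*Repeated labels.* Let $p$ attain the minimum defining $\kappa$. For every state $\sigma$ on $B^n$, with $d=D(\sigma\|\sigma_n^\star)$,
$$\sum_xp_xD(\sigma\|\rho_x^{\otimes n})=nU+d.$$
If $e_x=0$, Lemma II.1(3) gives $G(\sigma\|\rho_x^{\otimes n})\le d$. If $e_x=1$, equation (6) gives $G(\sigma\|\rho_x^{\otimes n})\le\frac12\log n+d+C$. The terms in $d$ cancel, leaving
$$\sum_xp_xD_M(\sigma\|\rho_x^{\otimes n})\ge nU-\kappa\big(\tfrac12\log n+C\big).\tag{C1}$$
This proves the lower bound in (8), using the input of statement 2.

*Loss for an arbitrary word.* There are a neighborhood $\mathcal O$ of $\sigma^\star$ and a time $T>0$ such that
$$\|\rho_x^{it}\sigma\rho_x^{-it}-\sigma\|_2\ge c|t|\qquad(\sigma\in\mathcal O,\ |t|\le T,\ e_x=1).$$
If $m\ge1$, some noncommuting label occupies at least $m/|\mathcal X|$ positions. Under the flow of $\rho_{x^n}$, the state $\sigma^{\otimes n}$ remains a tensor power on these positions. Lemma II.2(2) gives an estimator of $t\in[0,T]$ with mean squared error at most $C/m$. The Gaussian entropy bound then gives $\chi_T(\sigma^{\otimes n})\ge\frac12\log m-C$. By Lemma II.4,
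$$G(\sigma^{\otimes n}\|\rho_{x^n})\ge\tfrac12\log(1+m)-C\ge\frac m{2n}\log n-C.\tag{C2}$$
The second inequality uses concavity of $\log(1+m)$ on $[0,n]$. Both inequalities also hold for $m=0$, and the constant is uniform over $\sigma\in\mathcal O$ and all words.

*The shifted generator.* Put $L_x=\log\sigma^\star-\log\rho_x-UI$, so that
$$D(\sigma\|\rho_x)=U+\operatorname{Tr}\sigma L_x+D(\sigma\|\sigma^\star).$$
We have $\operatorname{Tr}\sigma^\star L_x\le0$ for all $x$. Let $\mathcal X_*$ be the set of labels with equality. The optimal distributions are exactly the distributions on $\mathcal X_*$ with $\sum_xp_xL_x=0$. Thus $\kappa$ is the value of a feasible linear program. By duality, there is a Hermitian $Z$ such that
$$\operatorname{Tr}ZL_x\le e_x-\kappa\qquad(x\in\mathcal X_*).$$
Subtracting a multiple of $\sigma^\star$ preserves these inequalities, so we may assume $\operatorname{Tr}Z=0$.

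Let $\delta_n=(\log n)/(2n)$ and $\sigma^{(n)}=\sigma^\star+\delta_nZ$. For large $n$, this is a state in $\mathcal O$, and
$$D(\sigma^{(n)}\|\rho_x)\le U+\delta_n(e_x-\kappa)+C\delta_n^2$$
for every $x$. For $x\notin\mathcal X_*$, this follows from the strict inequality $\operatorname{Tr}\sigma^\star L_x<0$. Summing over a word and subtracting (C2) gives
$$D_M\big((\sigma^{(n)})^{\otimes n}\|\rho_{x^n}\big)\le nU+\delta_n(m-\kappa n)-\delta_nm+C=nU-\frac\kappa2\log n+C.$$
This holds for every word, and hence for every input distribution on $\mathcal X^n$. Equation (8) and statement 2 follow.

*Equality.* If $\kappa=0$, then (C1) and $U^M\le U$ show that the gap vanishes for every $n$. Conversely, suppose $U^M(\mathcal N)=U$, and let $p$ attain the second maximum in (4). Then
$$U\le\sum_xp_xD_M(\sigma_p\|\rho_x)\le\sum_xp_xD(\sigma_p\|\rho_x)=f(p)\le U.$$
Thus $p$ is optimal, and $D_M(\sigma^\star\|\rho_x)=D(\sigma^\star\|\rho_x)$ whenever $p_x>0$. These outputs commute with $\sigma^\star$ by [12], so $\kappa=0$. This proves statement 1.

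*I.i.d. inputs.* Assume $\kappa>0$. For optimal $p$, the average of $D(\sigma\|\rho_{x^n})$ under $p^{\otimes n}$ is again $nU+d$. Equation (6), applied to each word, gives the lower bound $nU-\frac12\log n-C$.

For the upper bound, take any $p$ and use the generator $\sigma_p^{\otimes n}$. Choose an open neighborhood of the set of optimal distributions on which $\sigma_p\in\mathcal O$ and $q:=\sum_xp_xe_x\ge\kappa/2$. Outside this neighborhood, the value is at most $nf(p)\le nU-cn$. Inside it, $m$ is binomial with parameters $n$ and $q$, so
$$\mathbb E\log(1+m)\ge-\log\mathbb E\frac1{1+m}\ge\log\big((n+1)q\big).$$
The first inequality in (C2) then bounds the value by $nU-\frac12\log n+C$. This proves statement 3. ∎
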